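# Lower Bounds for the Nucleolus of Shortest Path Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Baïou and Barahona gave a combinatorial algorithm for the nucleolus of a shortest path game with a given reward. We study how the nucleolus depends on the reward, and we derive limits on improving such algorithms. On networks with $n$ nodes and integer costs at most $n^2$, the largest possible number of linear pieces is $2^{\Theta(n)}$. With costs of $O(n)$ bits, the payoff of one arc can rise and fall exponentially often on a planar network of treewidth three. On two-terminal series-parallel networks the number of pieces is polynomial. We deduce, with no complexity assumption, that polynomially many processors that only add, compare and multiply by constants need $\Omega(n/\log n)$ steps to compute the nucleolus. On graphs without parallel arcs $O(n\log^2 n)$ steps suffice. Also, it is NP-complete to decide whether a given arc can lose from an increase of the reward within a given interval. These lower bounds hold with a non-empty core.

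**Keywords** Shortest path games · Nucleolus · Parametric complexity · Parallel lower bounds

## 1 Introduction

In a shortest path game [5] the players are the arcs of a network with $n$ nodes and $m$ arcs. A coalition may earn a reward $r$ by joining $s$ to $t$, and it then pays for its cheapest path. Baïou and Barahona [2] compute the nucleolus in two stages. The first is a parametric flow problem, which handles all rewards at once through a convex function with at most $m+1$ pieces. The second is a sequence of minimum ratio cycle problems, solved one after another for a single reward. It is natural to ask whether the second stage can also handle all rewards at once, and whether the sequence can be shortened.

Our contribution is a negative answer to both questions. We show that the nucleolus evaluates circuits of minima, maxima and averages on networks of linear size. This leads to the following results.

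- As a function of $r$, the nucleolus can have $2^{(n-2)/3}$ linear pieces on a planar network of treewidth three (Theorem 7). For integer costs at most $n^2$ the worst case is $2^{\Theta(n)}$ (Theorems 8 and 10). On two-terminal series-parallel networks there are $O(n^2m^2)$ pieces (Theorem 11).
- Every continuous piecewise linear function on a compact interval with rational slopes in $(-1,1)$ is, up to translation, the payoff of an arc. Conversely, all slopes are rational and lie in $[-1,1]$ (Theorems 9 and 10).
- Deciding whether the payoff of an arc ever decreases on a given interval of rewards is strongly NP-complete (Theorem 12).
- With polynomially many processors that add, compare and multiply by constants, the nucleolus of a graph without parallel arcs takes between $\Omega(n/\log n)$ and $O(n\log^2 n)$ steps. With all four arithmetic operations it still takes $\Omega(\sqrt n)$ steps (Theorem 14). These bounds are unconditional, but they concern algorithms with no access to the bits of the numbers.

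We now turn to earlier work. The nucleolus [15] is piecewise linear in the game [7], and Megiddo [11] showed that a player can lose when the value of the grand coalition grows. Polynomial algorithms for related path and flow games appear in [4], [10] and [14]. We know of no earlier superpolynomial lower bound on the number of pieces for any of these games. For comparison, the cost of a shortest path has $n^{\Theta(\log n)}$ pieces in the worst case when all arc costs vary linearly [3], [6].

Several ideas are borrowed. Potentials and jumps come from [2] and [14]. Balanced potentials and their computation by contracting cycles come from [16], see also [18]. The average of a minimum and a maximum is the rule of Richman games [9] and of lex-minimal extensions [8]. Repeated folding is used for neural networks in [12] and [17]. The passage from many pieces to a parallel lower bound is due to Mulmuley [13].

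Section 2 fixes the notation. Section 3 characterizes the nucleolus, and Section 4 builds networks from circuits. Sections 5 and 6 bound the number of pieces from below and from above. Section 7 gives the consequences for algorithms.

## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with costs $c:A\to\mathbb R_+$. Parallel arcs are allowed. Paths are simple, while walks need not be. We assume that there is an $st$-path, and we let $\lambda$ be the least cost of one. For $S\subseteq A$, the value $\mathbf v(S)$ is the maximum of $0$ and the numbers $r-c(P)$, over the $st$-paths $P\subseteq S$.

The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$. As in [2], the *nucleolus* is the vector with $x(A)=\mathbf v(A)$ whose non-decreasing list of excesses is lexicographically largest. We denote it by $\nu(r)$, and the payoff of the arc $a$ by $\nu_a(r)$. A *piece* is a maximal interval of rewards on which $\nu$ is affine. Since $\nu(r)=0$ for $r\le\lambda$, we assume $r>\lambda$.

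### 2.1 The first linear program

Let $f(k)$ be the least cost of $k$ arc-disjoint $st$-paths, and let $g(R)=\max_{k\ge0}\{kR-f(k)\}$. Duality and integrality of flows give, as in [2, Section 6.1],
$$g(R)=\min\{x(A)\mid x\ge0,\ x(P)+c(P)\ge R\text{ for each $st$-path }P\}.\tag{1}$$
On $[\lambda,\infty)$ the function $g$ is continuous and strictly increasing, with $g(\lambda)=0$ and $g(R)\ge R-\lambda$. So there is a unique $R\in(\lambda,r]$ with $g(R)=r-\lambda$. For this $R$, let $X$ be the set of optimal solutions of (1), and let $\epsilon=R-r\le 0$.

The nucleolus belongs to $X$. Indeed, by [2, Lemma 1] the core is non-empty exactly when $R=r$, and then it equals $X$. If the core is empty, every allocation that maximizes the smallest excess is non-negative [2, Lemma 5]. The points of $X$ have all excesses at least $\epsilon$, so the nucleolus does too. This gives the path inequalities in (1).

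Let $k\ge1$ attain the maximum in $g(R)$. Let $P^1,\dots,P^k$ be arc-disjoint $st$-paths of total cost $f(k)$, and let $F$ be their union. If $k=1$ then $\epsilon=0$.

The rewards for which a given $k$ attains the maximum form an interval, which we call a *phase*. There are at most $m$ phases. Within a phase we keep $F$ fixed, and $R=(r-\lambda+f(k))/k$. Since $f$ is convex, consecutive phases meet at $R=f(k+1)-f(k)$. This is the cost of an augmenting path, see [1].

### 2.2 Parallel algorithms

An *arithmetic algorithm* has $\Pi$ synchronous processors and a shared memory of real numbers. In one step a processor stores a constant, performs one of $+,-,\times,/$, or tests whether a number is negative, zero or positive. A divisor must first be tested to be non-zero. The instructions, and the answer to a decision problem, may depend in any way on the graph, on the outcomes of all earlier tests, and on random bits. There is no other access to the numbers.

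The algorithm is *linear* if it multiplies and divides only by constants. The method of [2] is of this kind, since it scales costs only by numbers of arcs or of paths.

## 3 Balanced potentials

Here we give a test for the nucleolus that is valid whether or not the core is empty.

### 3.1 From allocations to potentials

A *jump* is a path with no arc in $F$ that joins two distinct nodes of $V(F)$ and has no inner node in $V(F)$. We define a graph $H$ on $V(F)$ with lengths $d$.

- For each $a=(u,v)\in F$ there is an arc $(v,u)$ of length $-c(a)$.
- If there is a jump from $u$ to $v$, there is an arc $(u,v)$ whose length is the least cost of such a jump.

A *potential* is a function $p:V(F)\to\mathbb R$ with $p(s)=0$ and $p(t)=R$. The *slack* of an arc $b=(u,v)$ of $H$ is $\sigma_p(b)=d(b)+p(u)-p(v)$. We call $p$ *feasible* if no slack is negative.

Put $x_p(a)=p(v)-p(u)-c(a)$ for $a=(u,v)\in F$, and $x_p(a)=0$ for $a\notin F$. For $a\in F$ this is the slack of the reversed arc. If an $st$-walk $Q$ consists of arcs of $F$ and of jumps $J_i$ from $u_i$ to $v_i$, then, counting repeated arcs,
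$$x_p(Q)+c(Q)=R+\sum_i\big(c(J_i)+p(u_i)-p(v_i)\big).\tag{2}$$
Every $st$-path has this form.

**Lemma 1** *The map $p\mapsto x_p$ is a bijection from the feasible potentials onto $X$.*

*Proof* If $p$ is feasible, then $x_p\ge0$ and $x_p(A)=kR-f(k)$, so (2) shows that $x_p\in X$. Also $x_p$ determines $p$ along the paths $P^i$.

Conversely, let $x\in X$. Then $x(A)\ge\sum_i x(P^i)\ge kR-f(k)=x(A)$. Thus $x$ vanishes outside $F$, and each $P^i$ is a shortest path for the costs $x+c$, of cost $R$. The distances from $s$ for these costs form a feasible potential $p$ with $x_p=x$. □

A potential is *balanced* if, for every non-empty $U\subseteq V(F)\setminus\{s,t\}$, the least slack of an arc entering $U$ equals the least slack of an arc leaving $U$. Arcs of both kinds exist, since some $P^i$ passes through $U$. The following condition is sufficient for balance.

$(*)$ *After identifying $s$ and $t$, every arc $b$ of $H$ lies on a closed walk whose slacks are at most $\sigma_p(b)$.*

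Indeed, take an arc of least slack among those entering or leaving $U$. Its closed walk also crosses in the opposite direction.

**Lemma 2** *There is exactly one balanced potential, and it is feasible. If $p,p'$ are the balanced potentials for $R\le R'$ in the same phase, then $0\le p'-p\le R'-R$.*

*Proof* The feasible potentials form a non-empty compact set. Choose one whose non-decreasing list of slacks is lexicographically largest. If the two minima differed for some $U$, a small shift of the potential on $U$ would raise the smaller one and keep the other above it. This would improve the list, so the potential is balanced.

Now let $p,p'$ be any balanced potentials for $R\le R'$. Suppose $\max(p'-p)>R'-R$, and let $U$ be the set where the maximum is attained. It avoids $s$ and $t$. From $p$ to $p'$, every slack entering $U$ decreases and every slack leaving $U$ increases. This contradicts balance. The case $\min(p'-p)<0$ is symmetric. Taking $R=R'$ gives uniqueness. □

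### 3.2 The nucleolus

**Lemma 3** *If $p$ is the balanced potential, then $\nu(r)=x_p$.*

*Proof* Let $x=x_p$. By Lemma 1 the nucleolus is $x'=x_{p'}$ for a feasible $p'$. Suppose $p'\ne p$. Call an arc of $H$ *moved* if its two slacks differ, and call a coalition $S$ *moved* if $x(S)\ne x'(S)$. Some arc is moved, since $H$ is connected. Let $\tau$ be the least value of $\sigma_p$ on a moved arc.

First we show that every moved $S$ has $e(x,S)\ge\epsilon+\tau$. If $\mathbf v(S)=0$, take $a\in S$ with $x(a)\neq x'(a)$. Then $e(x,S)\ge x(a)\ge\tau$. Otherwise $\mathbf v(S)=r-c(P)$ for a path $P\subseteq S$, and (2) gives
$$e(x,S)=\epsilon+\sum_{a\in S\setminus P}x(a)+\sum_i\big(c(J_i)+p(u_i)-p(v_i)\big).$$
All terms of the two sums are non-negative. One of them changes when $p$ is replaced by $p'$, and that term is at least the slack of a moved arc. This gives the bound.

Next we find a moved $S$ with $e(x',S)<\epsilon+\tau$. Take a moved arc of slack $\tau$, and a number $\theta$ strictly between the values of $p'-p$ at its ends. Let $U=\{v\mid p'(v)-p(v)>\theta\}$. The nodes $s$ and $t$ are on the same side of this cut, and all arcs across it are moved. By balance, some arc $b$ entering $U$ has $\sigma_p(b)=\tau$. Hence $\sigma_{p'}(b)<\tau$. There are two cases.

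- *Some $a\in F$ has $x'(a)\ne x(a)$ and $x'(a)<\tau$.* If $k=1$, then $\epsilon=0$ and we take $S=\{a\}$. If $k\ge2$, we take $S=P^j\cup\{a\}$ with $a\notin P^j$. Either way $S$ is moved, and $e(x',S)\le\epsilon+x'(a)<\epsilon+\tau$.
- *There is no such $a$.* Then $b=(u,v)$ comes from a cheapest jump $J$. Let $Q$ follow some $P^i$ to $u$, then $J$, then some $P^j$ to $t$. By (2), $x'(Q)+c(Q)<R+\tau=x(Q)+c(Q)$. Let $S$ be the set of arcs of $Q$, and $S_2\subseteq F$ the set of those used twice. Since $S$ contains an $st$-path, $x'(S)+c(S)\ge R$. Thus $x'(S_2)<\tau$, and so $x=x'$ on $S_2$. Therefore $S$ is moved, and $e(x',S)\le x'(Q)+c(Q)-r<\epsilon+\tau$.

Coalitions that are not moved have the same excess under $x$ and $x'$. So $x$ is lexicographically better than the nucleolus, a contradiction. □

**Remark 4** For an empty core, Lemma 3 differs from [2, Section 6.3.1], which does not use the coalitions $P^j\cup\{a\}$. Coalitions of this kind are also used in [10]. Take the arcs $su,ut,sv,vt,uv$, with zero costs and $r=1$. The balanced potential has $p(u)=1/3$ and $p(v)=1/6$, while program (30)–(33) of [2] gives $p(u)=1/2$ and $p(v)=0$. This is why we proved the lemma in full.

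The balanced potential $p$ can be found by contraction [16]. We keep a partition of $V(F)$ such that the differences of $p$ inside each class are known. At the start the classes are $\{s,t\}$ and singletons. Contract each class to a representative, adjust the lengths by the known differences so that slacks are preserved, and delete loops.

Let $\tau$ be the least remaining slack. By balance, a class entered by an arc of slack $\tau$ is also left by one, so these arcs contain a cycle. The length of any cycle equals its total slack. Hence the minimum cycle mean is $\tau$, and every arc of a minimum mean cycle has slack $\tau$. Finding such a cycle thus gives the differences of $p$ between its classes, and we merge them. After at most $n-2$ rounds $p$ is known.

## 4 Networks that evaluate circuits

### 4.1 Circuits

A *circuit* has ordered nodes $s=v_0<v_1<\dots<v_L=t$. The inner nodes are partitioned into *gates* $\Gamma_1,\dots,\Gamma_N$. Let $\Gamma_i$ have nodes $w_1<\dots<w_{\mu-1}$, where $\mu\ge2$ may depend on $i$. The gate has at least one *left input* $(u,\alpha)$ with $u<w_1$, and at least one *right input* $(u,\beta)$ with $u>w_{\mu-1}$. Here $\alpha,\beta$ are constants, and $u$ is $s$, $t$, or a node of an earlier gate.

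For a parameter $\rho$, put $y(s)=-\rho/2$ and $y(t)=\rho/2$. Then define, gate by gate,
$$\ell_i=\min_{\text{left inputs}}\big(y(u)+\alpha\big),\qquad h_i=\max_{\text{right inputs}}\big(y(u)+\beta\big),\qquad y(w_j)=\ell_i+\frac j\mu(h_i-\ell_i).$$

Let $I$ be a compact interval. Let $B$ be a positive integer that bounds the absolute values of the constants and, for $\rho\in I$, of $\rho/2$ and all $\ell_i,h_i$. Then $|y|\le B$. Put $\Delta=(2N+3)B$ and $\pi(v_j)=j\Delta$.

The *network of the circuit* has the arcs $a_j=(v_{j-1},v_j)$ of cost zero. For each gate $\Gamma_i$ it also has the arcs below.

| Arc | Cost |
|---|---|
| $(u,w_1)$, for a left input $(u,\alpha)$ | $\pi(w_1)-\pi(u)+2iB+\alpha$ |
| $(w_j,w_{j+1})$, for $1\le j\le\mu-2$ | $\pi(w_{j+1})-\pi(w_j)+2iB$ |
| $(w_{\mu-1},u)$, for a right input $(u,\beta)$ | $\pi(u)-\pi(w_{\mu-1})+2iB-\beta$ |

This network is acyclic. Its costs are non-negative and $O(L^2B)$, and they are integers if the constants are.

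**Lemma 5** *For $\rho\in I$ and $r=L\Delta+\rho$, the core is non-empty and*
$$\nu_{a_j}(r)=\Delta+y(v_j)-y(v_{j-1}).\tag{3}$$
*If each $a_j$ is replaced by $K$ parallel copies and $r=K(L\Delta+\rho)$, then each copy receives this same amount.*

*Proof* We treat all $K\ge1$ together. Let $F$ consist of the copies of the arcs $a_j$. Every other arc is then a jump. Put $R=L\Delta+\rho$ and $p(v)=\pi(v)+y(v)+\rho/2$. The three kinds of arcs of $\Gamma_i$ have slacks
$$2iB+y(u)+\alpha-y(w_1),\qquad 2iB+y(w_j)-y(w_{j+1}),\qquad 2iB+y(w_{\mu-1})-y(u)-\beta .$$
Each is at least $\tau_i=2iB-(h_i-\ell_i)/\mu$. Equality holds along the path that starts at a minimizing left input, visits $w_1,\dots,w_{\mu-1}$, and ends at a maximizing right input.

Since $|\tau_i-2iB|\le B$, we have $0<\tau_1\le\dots\le\tau_N\le(2N+1)B$. The reverse of $a_j$ has slack $\Delta+y(v_j)-y(v_{j-1})\ge\Delta-2B\ge\tau_N$.

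Thus no slack is negative. By (2), $x_p$ is feasible in (1), so $g(R)\le x_p(A)=KR$. The $K$ paths of cost zero in $F$ give equality. Since $\lambda=0$ and $r=KR$, our $R$ and $F$ are as required in Section 2.1. For $K=1$ we have $R=r$, so the core is non-empty.

Now identify $s$ and $t$. By induction on $i$, the arcs of slack at most $\tau_i$ contain a strongly connected graph on $s$ and the nodes of $\Gamma_1,\dots,\Gamma_i$. Each arc of $\Gamma_i$ has both ends in this graph and slack at least $\tau_i$. The same holds for the reverse of $a_j$, with $i=N$. So $(*)$ holds, and Lemma 3 gives (3). □

### 4.2 Programs

We now remove the restriction on the order of the nodes. A *program* is a sequence of instructions, each with a result of the form
$$(1-\theta)\min_i(\phi_i+\alpha_i)+\theta\max_j(\psi_j+\beta_j).$$
Here $\theta\in(0,1)$ is rational and $\alpha_i,\beta_j$ are constants. Each $\phi_i$ is $-\rho/2$ or an earlier result, and each $\psi_j$ is $\rho/2$ or an earlier result. The *size* of the program is the total number of arguments plus the sum of the denominators of the numbers $\theta$. One instruction gives $\gamma\rho$ for any rational $\gamma$ with $|\gamma|<1/2$, and in particular it gives $0$.

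**Lemma 6** *Consider a program of size $M$. Suppose that its constants, its minima and maxima, and $\rho/2$ are bounded in absolute value on $I$ by a positive integer $B$. Let at most $M$ pairs $(\phi,\psi)$ of results be given. There is an acyclic network with $O(M)$ nodes and arcs and costs $O(M^2B)$, together with integers $r_0,\Delta$ and an arc $a$ for each pair, such that*
$$\nu_a(r_0+\rho)=\Delta+\psi(\rho)-\phi(\rho)\qquad\text{for }\rho\in I.$$
*The core is non-empty for these rewards. The costs are integers if the constants are.*

*Proof* For each pair append two consecutive instructions, $\frac12\phi+\frac12\phi$ and $\frac12\psi+\frac12\psi$. If instruction $i$ has $\theta=j/\mu$, create two gates $\Gamma_i',\Gamma_i''$ with $\mu-1$ nodes each. The $j$-th node of each will hold the result. Order the nodes as
$$s,\ \Gamma_1',\ \Gamma_2',\ \dots,\ \Gamma_2'',\ \Gamma_1'',\ t,$$
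and evaluate the gates in the order $\Gamma_1',\Gamma_1'',\Gamma_2',\Gamma_2'',\dots$

Both gates of an instruction read the arguments of the minimum from $s$ and the earlier gates $\Gamma'$. They read the arguments of the maximum from $t$ and the earlier gates $\Gamma''$. All inputs are then on the correct side. The two instructions appended for a pair give consecutive nodes in the left half, and we apply (3) to the arc between them. □

## 5 Networks with many pieces

### 5.1 A planar example

**Theorem 7** *For each $q\ge1$ there is an acyclic network with $3q+2$ nodes, $10q+1$ arcs and integer costs of $O(q)$ bits, whose underlying graph with the edge $st$ added is planar and has treewidth three. For some arc $a$ and integers $r_0,\Delta$ of $O(q)$ bits, the core is non-empty on $[r_0,r_0+16^q]$, and*
$$\nu_a(r_0+j8^q)=\Delta+(j\bmod 2),\qquad j=0,\dots,2^q.$$
*In particular $\nu$ has at least $2^q$ pieces.*

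*Proof* Let $I=[0,16^q]$, $M_i=16^{q-i}$, $s_0=s$ and $t_0=t$. For $i=0,\dots,q-1$ insert three nodes between $s_i$ and $t_i$, in the order
$$s_i<w_i<s_{i+1}<t_{i+1}<t_i .$$
Each new node is a gate. They are evaluated in the order below.

| Gate | Left input | Right inputs |
|---|---|---|
| $t_{i+1}$ | $(s_i,0)$ | $(t_i,0)$ |
| $w_i$ | $(s_i,0)$ | $(t_{i+1},0)$ |
| $s_{i+1}$ | $(w_i,0)$ | $(t_{i+1},0)$, $(t_i,-M_i/4)$ |

Let $z_i=y(t_i)-y(s_i)$, so that $z_0=\rho$. Measured from $y(s_i)$, the three values are
$$\frac{z_i}2,\qquad \frac{z_i}4,\qquad \frac12\Big(\frac{z_i}4+\max\Big\{\frac{z_i}2,\ z_i-\frac{M_i}4\Big\}\Big).$$
Subtracting the third from the first gives $z_{i+1}=\frac18\min\{z_i,M_i-z_i\}$. So $\zeta_i=z_i/M_i$ satisfies $\zeta_{i+1}=2\min\{\zeta_i,1-\zeta_i\}$. It follows that $\zeta_i\in[0,1]$, and that $z_q=\zeta_q=j\bmod2$ when $\zeta_0=j/2^q$.

The three new values lie between $y(s_i)$ and $y(t_i)$, so we can take $B=16^q$. Lemma 5 gives the payoff of the arc $a=(s_q,t_q)$ of cost zero.

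Apart from parallel edges, stage $i$ forms a wheel with hub $t_{i+1}$ and rim $s_i,w_i,s_{i+1},t_i$. It shares only the edge $s_it_i$ and its ends with the earlier stages. Wheels are planar and have treewidth three, and gluing along an edge preserves both properties. □

### 5.2 Small costs

Large costs are not the cause of this behavior, since the network can generate the folding points by itself.

**Theorem 8** *For each $q\geq1$ there is an acyclic network with $O(q)$ nodes and arcs and integer costs $O(q^2)$, in which the payoff of one arc has $2^q$ alternately decreasing and increasing pieces on an interval of rewards of length $8$. The core is non-empty on this interval.*

*Proof* Let $I=[-4,4]$ and $\kappa_i=4^{-i}/2$. The program first computes $0$ and $\pm z_0=\pm\rho/4$. It obtains $\pm\kappa_0$ as $\frac12(0\pm1)+\frac12\cdot0$, and $\pm\kappa_{i+1}$ as $\frac34\cdot0+\frac14(\pm\kappa_i)$. For $i=0,\dots,q-1$ it then computes
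$$z_{i+1}=\tfrac12(-\kappa_i)+\tfrac12\max\{z_i,-z_i\},\qquad -z_{i+1}=\tfrac12\min\{z_i,-z_i\}+\tfrac12\kappa_i .$$
The numbers $\zeta_i=4^iz_i$ satisfy
$$\zeta_{i+1}=2|\zeta_i|-1.\tag{4}$$
This map sends each half of $[-1,1]$ linearly onto $[-1,1]$. So $z_q$ has $2^q$ alternating pieces. The program has size $O(q)$ and integer constants, and $B=2$. We apply Lemma 6 to the pair $(0,z_q)$. □

### 5.3 Prescribed payoffs

**Theorem 9** *Let $\phi_1,\dots,\phi_q$ be continuous piecewise linear functions on a compact interval $I$, with rational slopes in $(-1,1)$. There is an acyclic network with arcs $b_1,\dots,b_q$, and integers $r_0,\Delta$, such that for all $\rho\in I$ the core is non-empty and $\nu_{b_i}(r_0+\rho)=\Delta+\phi_i(\rho)$ for each $i$.*

*Proof* By Lemma 6 it is enough to compute each $\psi=\pm\phi_i/2$ by a program. Choose rationals $\theta\in(0,1)$ and $\gamma<1/2$ so that the slopes of $\chi=\psi/\theta^2$ lie in $[-\gamma,\gamma]$. For each piece $[\rho_j,\rho_{j+1}]$ of $\chi$, with affine formula $\chi_j$, let
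$$\eta_j(\rho)=\min\{\chi_j(\rho),\ \chi(\rho_j)+\gamma(\rho-\rho_j),\ \chi(\rho_{j+1})-\gamma(\rho-\rho_{j+1})\}.$$
Then $\eta_j\le\chi$ on $I$, with equality on that piece. So $\chi=\max_j\eta_j$.

Each argument of $\eta_j$ is a constant plus a multiple of $\rho$ that one instruction computes. One more instruction gives $\theta\eta_j+(1-\theta)\cdot0$. A last one gives $(1-\theta)\cdot0+\theta\max_j(\theta\eta_j)=\psi$. □

## 6 Upper bounds on the number of pieces

Here we show that the results of Section 5 are close to best possible.

### 6.1 General networks

**Theorem 10** *Each $\nu_a$ is continuous and piecewise linear, with rational slopes in $[-1,1]$. Suppose that the costs are integers at most $W$, where $W\ge1$. Then $\nu$ has at most $W2^{O(n)}$ pieces, and its breakpoints are rationals of polynomial encoding length.*

*Proof* Within a phase $R$ grows at rate $1/k$. So by Lemmas 2 and 3, $\nu_a$ is 1-Lipschitz on each phase. It is continuous at $\lambda$ because $0\le\nu_a(r)\le r-\lambda$. Hence it is 1-Lipschitz everywhere.

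Fix a phase and a reward in it. Let $C_1,\dots,C_j$ be the cycles found by the contraction procedure. The balanced potential satisfies
$$\sigma_p(b)=\tau_i\qquad\text{for } b\in C_i,\ i=1,\dots,j.\tag{5}$$
The unknowns are the $\tau_i$ and the values of $p$ outside $\{s,t\}$. Round $i$ reduces the number of classes by $|C_i|-1$, so (5) is a square system of order at most $2n$. It is non-singular, since its equations determine the unknowns round by round.

Each row has at most three non-zero entries, all $\pm1$. By Hadamard's inequality all minors are at most $3^n$ in absolute value. Each right-hand side is $-d(b)$ plus $0$ or $\pm R$. Cramer's rule gives
$$p(v)=(\alpha_v+\beta_vR)/D,\tag{6}$$
with integers $1\le D\le3^n$ and $|\beta_v|\le2n3^n$. For integer costs we have $|d(b)|\le nW$, so $\alpha_v$ is an integer with $|\alpha_v|\le2n^2W3^n$.

There are finitely many systems (5), and $p$ is continuous in $R$. Hence $p$ is piecewise affine with rational slopes, and it can change formula only where two distinct formulas (6) agree. For integer costs, such a value of $R$ is a fraction with numerator at most $4n^2W9^n$ and denominator at most $4n9^n$. The ends of the phases also have this form, since there $R$ is an integer at most $nW$. There are $W2^{O(n)}$ such fractions, and each gives one reward $r=\lambda+g(R)$. □

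By Theorems 8 and 10, the largest number of pieces on $n$ nodes with integer costs at most $n^2$ is $2^{\Theta(n)}$.

### 6.2 Series-parallel networks

A *two-terminal series-parallel* network is built from single arcs by series and parallel compositions. With the edge $st$ added it has treewidth at most two, one less than in Theorem 7.

**Theorem 11** *On a two-terminal series-parallel network with terminals $s,t$ and arbitrary non-negative costs, $\nu$ has $O(n^2m^2)$ pieces.*

*Proof* Fix a phase and a decomposition of $G$. An $st$-path that uses an arc of a subnetwork in the decomposition crosses it from its source to its sink. So the jumps are exactly the source-to-sink paths of the maximal subnetworks that have no arc in $F$.

Replace each of these subnetworks by a *forward* arc whose length is its least path cost. Replace each arc of $F$ by its reverse, a *backward* arc. This gives $H$, up to additional parallel arcs that do not affect balance. Call the subnetworks that remain in the decomposition *blocks*. The *width* of a block is the potential of its sink minus that of its source.

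*Two functions for each block.* For a block $Y$ we define functions $\mathrm{lo}_Y,\mathrm{hi}_Y$ of a real number $\tau$, and a value $\tau_Y\le\infty$. Subscripts $1,2$ refer to the two parts of a composition.

- For a forward arc of length $d$, put $\mathrm{hi}_Y=d-\tau$ and $\mathrm{lo}_Y=-\infty$. For a backward arc of length $d$, put $\mathrm{lo}_Y=\tau-d$ and $\mathrm{hi}_Y=\infty$. In both cases $\tau_Y=\infty$.
- In series, add the functions of the parts, and put $\tau_Y=\max\{\tau_1,\tau_2\}$.
- In parallel, use $\max\{\mathrm{lo}_1,\mathrm{lo}_2\}$ and $\min\{\mathrm{hi}_1,\mathrm{hi}_2\}$ up to the first point $\tau_Y$ where they meet, and keep both constant afterwards. Here $\tau_Y\le\min\{\tau_1,\tau_2\}$.

The following facts hold by induction. Before $\tau_Y$ we have $\mathrm{lo}_Y<\mathrm{hi}_Y$, and the functions $\mathrm{lo}_Y$ and $-\mathrm{hi}_Y$, when finite, have integer slopes between $1$ and $|V(Y)|-1$. From $\tau_Y$ on, $\mathrm{lo}_Y$ and $\mathrm{hi}_Y$ are equal and constant. Also $\mathrm{lo}_Y$ is finite unless $Y$ is a forward arc. So every real number equals $\mathrm{hi}_Y(\tau)$ or $\mathrm{lo}_Y(\tau)$ for exactly one $\tau\le\tau_Y$.

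*The potential.* Give the whole network the width $R$. The parts of a parallel block of width $w$ get width $w$. If a series block has width $w=\mathrm{hi}_Y(\tau)$ with $\tau\le\tau_Y$, its parts get $w_i=\mathrm{hi}_i(\tau)$, and likewise for $\mathrm{lo}$. This defines a potential.

Call a walk a *$\xi$-walk* if its slacks are at most $\xi$. It is *forward* if it goes from the source of the block to its sink, and *backward* if it goes the other way. We claim that for each block $Y$, of width $w$:

(a) If $w\ge\mathrm{hi}_Y(\xi)$, then $Y$ has a forward $\xi$-walk. If $w\le\mathrm{lo}_Y(\xi)$, it has a backward one.

(b) An arc of $Y$ with slack $\xi$ lies on a closed $\xi$-walk, or on a forward one with $w\ge\mathrm{hi}_Y(\xi)$, or on a backward one with $w\le\mathrm{lo}_Y(\xi)$.

Both statements hold for single arcs. In the induction we treat the forward direction, the other being symmetric. For (a) we may assume $\xi\le\tau_Y$. The hypothesis then passes to one part of a parallel block, and to both parts of a series block.

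For (b), let the arc lie on a forward $\xi$-walk of the first part, with $w_1\ge\mathrm{hi}_1(\xi)$. Suppose that $Y$ is parallel. If $w\geq\mathrm{hi}_Y(\xi)$ we are done. Otherwise $\xi>\tau_Y$, so $w<\mathrm{lo}_Y(\xi)$, and (a) closes the walk.

Suppose that $Y$ is a series block. If $w=\mathrm{hi}_Y(\tau)$ with $\tau\le\xi$, then $w\ge\mathrm{hi}_Y(\xi)$, and (a) extends the walk through the second part. Otherwise $w_1=\mathrm{lo}_1(\tau)$, or $w_1=\mathrm{hi}_1(\tau)$ with $\tau>\xi$. In both cases $w_1\ge\mathrm{hi}_1(\xi)$ forces $\xi\ge\tau_1$ and $w_1=\mathrm{lo}_1(\xi)$. Then (a) closes the walk inside the first part.

For the whole network, (b) gives $(*)$. So the potential is balanced.

*Counting.* There are $O(m)$ values $\tau_Y$. On each interval into which they cut the line, every finite $\mathrm{hi}$ is concave and every finite $\mathrm{lo}$ is convex. The slopes are integers bounded by $n$, so each function has $O(nm)$ pieces.

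In a series block, the maps $w\mapsto w_i$ are therefore continuous and non-decreasing, with $O(nm)$ breakpoints. Hence every width is non-decreasing in $R$, and each such breakpoint causes at most two breakpoints of the potential. There are at most $n$ series blocks and $m$ phases, which gives the bound. □

## 7 Complexity

Theorem 8 rules out listing the nucleolus for all rewards in polynomial time. We first show that even a single question about this list is hard.

**Theorem 12** *Given a network with integer costs, an arc $a$ and integers $r_1<r_2$, it is NP-complete to decide whether $\nu_a(r)>\nu_a(r')$ for some real $r_1\le r<r'\le r_2$. This holds even if the network is acyclic, all numbers are polynomially bounded, and the core is non-empty on $[r_1,r_2]$.*

*Proof* If $r$ and $r'$ exist, they can be chosen among $r_1$, $r_2$ and the breakpoints. By Theorem 10 these have polynomial length, and the procedure of Section 3.2 evaluates $\nu$ there in polynomial time. So the problem is in NP.

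Take a CNF formula in variables $Z_1,\dots,Z_{q-1}$. Add a new variable $Z_0$ and the clause $\neg Z_0$. In the program of Theorem 8, associate $z_i$ with the literal $Z_i$ and $-z_i$ with $\neg Z_i$. Every pattern of strict signs of $z_0,\dots,z_{q-1}$ occurs for some $\rho\in I$. To see this, set $\zeta_q=0$ and solve (4) backwards by $\zeta_i=\pm(1+\zeta_{i+1})/2$.

For each clause, compute half the maximum of its literals by averaging with $0$. In the same way compute $\phi$, half the minimum of these results, and then $\psi=\frac12\max\{\phi,0\}$. We have $\psi(\rho)>0$ exactly when each clause has a literal of positive value.

If the formula is unsatisfiable, then $\psi=0$ on $I$. If it is satisfiable, then $\psi(\rho)>0$ for some $\rho<0$, while $\psi(0)=0$. Lemma 6, with the pair $(0,\psi)$ and $B=2$, completes the reduction. □

Next we consider a single reward.

**Remark 13** If parallel arcs are allowed, writing each payoff as a quotient of binary integers can take $\Omega(nm)$ bits, even with polynomially bounded integer data. Take $\rho=0$ and the program $0,\frac12,\frac14,\dots,2^{-q}$, laid out as in Lemma 6, and use $K$ copies in Lemma 5. Then $n=\Theta(q)$ and $m=\Theta(Kq)$. For each $i=2,\dots,q$, at least $K$ arcs receive $\Delta-2^{-i}$. These payoffs alone take $\Omega(Kq^2)=\Omega(nm)$ bits.

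Finally we show that a nearly linear number of successive steps is unavoidable for linear algorithms with polynomially many processors.

**Theorem 14** *Consider networks with at most $n$ nodes and no parallel arcs. Suppose that an algorithm with $\Pi$ processors decides in $T$ steps, with error probability at most $1/3$, whether the nucleolus pays a given arc more than a given amount.*

*(i) If the algorithm is linear, then $T\log(3\Pi)=\Omega(n)$.*

*(ii) If it is arithmetic, then $T\,(T+\log(3\Pi))=\Omega(n)$.*

*Both bounds hold even for planar acyclic networks of treewidth three, with a non-empty core and integer data of $O(n)$ bits. On the other hand, a deterministic linear algorithm with $n^{O(1)}$ processors computes the nucleolus of any network without parallel arcs in $O(n\log^2n)$ steps.*

*Proof* Take the network of Theorem 7 and subdivide each of its $7q$ jumps, putting the cost on one half. This removes the parallel arcs and changes neither $H$ nor the payoff of $a$. There are now $10q+2$ nodes, so we can take $q=\lfloor(n-2)/10\rfloor$.

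We ask whether $\nu_a(r)>\Delta$ at the rewards $r_0+j8^q$, for $0\le j<2^q$. The correct answers alternate. Fix the random bits so that at most a third of these answers are wrong, and regard $r$ as the only variable.

After each step the real line is divided into *cells*, each a point or an open interval, on which all tests so far have constant outcomes. On a cell the same instructions have been executed, and every stored number is a continuous rational function of $r$. Its numerator and denominator have degree at most $\delta$, where $\delta=1$ in case (i) and $\delta=2^T$ in case (ii).

A tested number either vanishes on the cell or has at most $\delta$ zeros there. So one step divides a cell into at most $2\Pi\delta+1\le3\Pi\delta$ cells. At the end there are at most $(3\Pi\delta)^T$ cells, and the answer is constant on each.

Group the $2^q$ rewards into $2^{q-1}$ consecutive pairs. A pair inside one cell produces a wrong answer. Hence at least $2^{q-1}-2^q/3=2^q/6$ pairs are split between cells, and
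$$(3\Pi\delta)^T\ge2^q/6 .$$
Taking logarithms gives (i) and (ii).

For the upper bound, note that there are fewer than $n$ arc-disjoint $st$-paths. So $O(n)$ successive shortest path computations give all values $f(k)$, the number $R=\min_{k\ge1}(r-\lambda+f(k))/k$, and the paths $P^1,\dots,P^k$. One all-pairs computation gives $H$. The procedure of Section 3.2 then needs at most $n-2$ minimum mean cycles.

Each of these tasks reduces to computing the first $n$ min-plus powers of a matrix, with witnesses. For a minimum mean cycle, we take a closed walk with fewest arcs among those of least mean. The powers take $O(\log n)$ rounds of matrix products, and each round takes $O(\log n)$ steps on polynomially many processors. The total is $O(n\log^2n)$. □

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows. Prentice Hall (1993)
2. Baïou, M., Barahona, F.: An algorithm to compute the nucleolus of shortest path games. Algorithmica **81**, 3099–3113 (2019)
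3. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
4. Fang, Q., Li, B., Shan, X., Sun, X.: The least-core and nucleolus of path cooperative games. arXiv:1503.04575 (2015)
5. Fragnelli, V., García-Jurado, I., Méndez-Naya, L.: On shortest path games. Math. Methods Oper. Res. **52**, 251–264 (2000)
6. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
7. Kohlberg, E.: On the nucleolus of a characteristic function game. SIAM J. Appl. Math. **20**, 62–66 (1971)
8. Kyng, R., Rao, A., Sachdeva, S., Spielman, D.A.: Algorithms for Lipschitz learning on graphs. arXiv:1505.00290 (2015)
9. Lazarus, A.J., Loeb, D.E., Propp, J.G., Stromquist, W.R., Ullman, D.H.: Combinatorial games under auction play. Games Econ. Behav. **27**, 229–264 (1999)
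10. Lu, T., Xiao, H., Fang, Q.: Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288 (2026)
11. Megiddo, N.: On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game. SIAM J. Appl. Math. **27**, 355–358 (1974)
12. Montúfar, G., Pascanu, R., Cho, K., Bengio, Y.: On the number of linear regions of deep neural networks. In: Advances in Neural Information Processing Systems 27 (2014)
13. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**, 1460–1509 (1999)
14. Potters, J., Reijnierse, H., Biswas, A.: The nucleolus of balanced simple flow networks. Games Econ. Behav. **54**, 205–225 (2006)
15. Schmeidler, D.: The nucleolus of a characteristic function game. SIAM J. Appl. Math. **17**, 1163–1170 (1969)
16. Schneider, H., Schneider, M.H.: Max-balancing weighted directed graphs and matrix scaling. Math. Oper. Res. **16**, 208–222 (1991)
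17. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory (2016)
18. Young, N.E., Tarjan, R.E., Orlin, J.B.: Faster parametric shortest path and minimum-balance algorithms. Networks **21**, 205–221 (1991)
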